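# Stability Analysis of Nyström Subsampling in $L_p$ for Fractional Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the spaces $L_p$ in which the Nyström least squares fit is stable, uniformly in the landmarks, for periodic kernels with a singularity $|x-y|^\theta$, $0<\theta<1$. For $\theta=1$ the fit is a linear spline, and stability holds for all $p$. We prove that for fractional $\theta$ it holds if and only if $p=2$ or $|1/p-1/2|<|\theta-1/2|$. This solves the analogue of de Boor's problem for these kernels. The order $\theta=1/2$, recently used to test covariate shift adaptation, is the only one for which no $p\ne2$ is allowed. We also find the exact growth exponent of the norm for random landmarks, and the moment of the Radon–Nikodym derivative needed for one unweighted fit to serve all targets.

## 1. Introduction

Our aim is to find the norms in which Nyström subsampling with a kernel of fractional smoothness is stable.

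Nyström subsampling restricts a kernel method to the span of a few kernel sections, whose centers are called landmarks. Its accuracy is usually measured in $L_2$ (see, e.g., [2], [3]). Myleiko, Solodky and Semenov [1] give such bounds under covariate shift in the misspecified case. They test the method on a discontinuous function with the kernel
$$1+\tfrac12\big(x^\theta+y^\theta-|x-y|^\theta\big),\qquad x,y\in[0,1],\tag{1.1}$$
at $\theta=1/2$, and observe that the error concentrates near the jump.

This raises the question of how strongly the fit can concentrate. Is its $L_p$ norm controlled by that of the regression function, wherever the landmarks fall? The question matters for domain adaptation, because the worst excess risk over all density ratios with a bounded moment is equivalent to a squared $L_p$ error.

For polynomial splines this is de Boor's problem. Ciesielski [4] proved a knot-independent $L_\infty$ bound for linear splines, and Shadrin [5] proved one for every degree. There are periodic and Chebyshevian versions [6], [7]. For Sobolev and polyharmonic kernels of integer order, [8] and [9] give bounds that depend on the mesh ratio. Kernel (1.1) generates fractional splines [10] with irregular knots, and we know of no earlier knot-independent result for these. We find the exact range of stability, including the endpoints, for the periodic version of (1.1). For the kernel used in [1] itself, the range is $p=2$ alone.

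The proof borrows three ideas. We make a fractional power local by adding a variable, as in [11], [12]. We use diagonal dominance at the knots, as in [4]. We pass from local to global estimates by the real-variable method of [13], [14]. The main new step is Proposition 4.1, which rests on the positivity of the resulting system at the knots.

Section 2 states the problem and Section 3 collects auxiliary statements. Sections 4 and 5 treat arbitrary and random landmarks, and Section 6 gives an example. The longer proofs are in the appendices.

## 2. Problem Settings

Throughout,
$$0<\theta<1,\qquad \alpha=1+\theta,\qquad \delta=|\theta-\tfrac12|.$$
The input space is $\mathbb T=\mathbb R/\mathbb Z$. We write $H^s$ for the $L_2$ Sobolev spaces and $\langle g\rangle_I$ for the mean of $g$ over $I$. The symbol $\|\cdot\|_p$ denotes both the $L_p$ norm and the operator norm on $L_p$.

**Kernel.** Let $\Lambda^b$ annihilate constants and multiply the $j$-th Fourier coefficient by $|2\pi j|^b$ for $j\neq0$. Put
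$$Tg=\textstyle\int g+\Lambda^{-\alpha}g=k*g,\qquad K(x,y)=k(x-y).$$
Then $T^{-1}g=\int g+\Lambda^\alpha g$, and the reproducing kernel Hilbert space is $\mathcal H_K=H^{\alpha/2}$. By Poisson summation, for some $c_\theta>0$,
$$k(x)+c_\theta|x|^\theta\in C^\infty(-1,1).\tag{2.1}$$
So $K$ has the same singularity as (1.1).

**Nyström subsampling.** For a finite set $E\subset\mathbb T$ of landmarks, let
$$S_E=\operatorname{span}\{K(\cdot,x):x\in E\}=\{T\mu:\mu\text{ is a signed measure on }E\}.$$
The components of $\mathbb T\setminus E$ are called gaps. Let $\beta=d\rho_T/d\rho_S$ be the derivative of the target marginal with respect to the source marginal. The estimator of [1] minimizes
$$\frac1n\sum_{i=1}^n\beta(x_i)(u(x_i)-y_i)^2+\lambda\|u\|_{\mathcal H_K}^2,\qquad u\in S_E .$$
For fixed $E$ and $\lambda$, it converges almost surely as $n\to\infty$ to
$$P_{E,\lambda}f=\arg\min_{u\in S_E}\ \|u-f\|^2_{L_2(\rho_T)}+\lambda\|u\|^2_{\mathcal H_K},$$
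where $f$ is the regression function. The orthogonal projector $P_E=P_{E,0}$ describes the regime in which subsampling is the only regularization.

Unless stated otherwise, the measure in this definition is uniform. Then $u\in S_E$ equals $P_{E,\lambda}f$ exactly when
$$Tf=(T+\lambda)u\quad\text{on }E.\tag{2.2}$$
In particular,
$$S_E^\perp=\{T^{-1}v:\ v\in H^\alpha,\ v|_E=0\}.\tag{2.3}$$

**Admissible exponents.** We call $p\in[1,\infty]$ *admissible* if $p=2$ or $|1/p-1/2|<\delta$, and we put
$$\gamma_p=\big(|1/p-1/2|-\delta\big)_+ .$$
Since $P_{E,\lambda}$ is self-adjoint, its norms on $L_p$ and $L_{p'}$ agree. It therefore suffices to consider $p\ge2$.

## 3. Auxiliary statements

Positive constants $c,C$ may depend on $\theta$ and on the exponents involved, but never on $E$, $\lambda$ or the functions estimated.

We use two standard facts. First, for $\chi\in C^\infty(\mathbb T)$,
$$T\chi T^{-1}-\chi\ \text{ and }\ T^{-1}\chi T-\chi\ \text{ are bounded from }L_2\text{ to }H^1.\tag{3.1}$$
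Indeed, their Fourier matrices are bounded by $C|\hat\chi(j-l)|(1+|j-l|)^3/(1+|j|)$.

Second, let $d_E$ be the distance to $E$. If $v|_E=0$ and $2\le p<1/\theta$, then
$$\|v'd_E^{-\theta}\|_p\le C\|T^{-1}v\|_p.\tag{3.2}$$
To see this, note that $w=v'$ has mean zero on each gap $I$. The fractional Hardy and Poincaré inequalities [15, §1.4] give
$$\int_I|w|^pd_E^{-\theta p}\le C\iint_{I\times I}\frac{|w(x)-w(y)|^p}{|x-y|^{1+\theta p}}\,dx\,dy .$$
For $p\ge2$, the sum of the right-hand sides is at most $C\|\Lambda^\theta w\|_p^p$ [16, Ch. V]. Up to sign, $\Lambda^\theta w$ is the Hilbert transform of $T^{-1}v$.

From now on, $\chi$ is a fixed even smooth function, equal to $1$ on $[-\frac18,\frac18]$ and supported in $(-\frac3{16},\frac3{16})$. Given an arc $I$ with center $x_I$ and $|I|\le\frac18$, put
$$L=8|I|,\qquad \tilde g(y)=g(x_I+Ly),\qquad N_I(g)=\sup_{J\supset I}\langle g^2\rangle_J^{1/2},$$
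where $J$ runs over arcs, including $\mathbb T$. In the variable $y$, the arc $I$ becomes $I_0=(-\frac1{16},\frac1{16})$, and $E\cap3I$ becomes a set $E'$. Functions of $y$ multiplied by $\chi$ are regarded as functions on $\mathbb T$.

**Lemma 3.1.** *(a) For $u\in S_E$ there is $u_1\in S_{E'}$ with $\|u_1-\chi\tilde u\|_{H^1}\le CN_I(u)$.*

*(b) For $g\in L_2$ and $V=L^{-\alpha}\widetilde{Tg}$ there is an affine function $\ell$ with*
$$\|V-\ell\|_{H^\alpha(-1/4,1/4)}+\|T^{-1}(\chi(V-\ell))-\chi\tilde g\|_{H^1}\le CN_I(g).$$

**Lemma 3.2.** *Let $E=\{\frac12-\varepsilon,\frac12+\varepsilon\}$. If $p$ is not admissible, then $\|P_E\|_p\to\infty$ as $\varepsilon\to0$. The same holds for kernel (1.1) on $[0,1]$.*

**Lemma 3.3.** *Let $\gamma_p>0$, $D\le\frac14$ and $E\cap(-D,D)=\{-\varepsilon,\varepsilon\}$. If $r=D/\varepsilon\geq C$, then for all $\lambda\ge0$,*
$$\|P_{E,\lambda}\|_p\ge\frac{c\,r^{\gamma_p}}{\log r+\lambda D^{-\alpha}r^2}.$$

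**Lemma 3.4.** *Let $h_E$ be the length of the largest gap. If $\lambda\ge Ch_E^\alpha$, then $\|P_{E,\lambda}\|_p\le7$ for all $p$.*

Appendix A contains the proofs of these lemmas.

## 4. Stability estimate for arbitrary landmarks

We first consider smooth regression functions.

**Proposition 4.1.** *If $p>2$ is admissible, then $\|P_Ef\|_p\le C\|f\|_{H^1}$.*

We prove this in Appendix B. Since it holds for every $E$, it can be applied after rescaling any arc. Put $v=T(f-P_Ef)$ and
$$\mathcal Af=\begin{cases}|P_Ef|,&\theta>1/2,\\ |P_Ef|+|v'|\,d_E^{-\theta},&\theta<1/2.\end{cases}$$
This operator is sublinear, and it is uniformly bounded on $L_2$ by (3.2).

**Lemma 4.2.** *Let $p>2$ be admissible and $|I|\le\frac18$. If $f=0$ on $3I$, then*
$$\langle(\mathcal Af)^p\rangle_I^{1/p}\le CN,\qquad N:=N_I(\mathcal Af)+N_I(f).$$

*Proof.* Apply Lemma 3.1 to $u=P_Ef$ and $g=f-u$. By (2.3), $V$ vanishes on $E'$. We choose an affine function $\ell_0$ that vanishes on $E'$, such that the coefficients of $\ell-\ell_0$ are bounded by $CN$.

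If $E'$ is empty, take $\ell_0=\ell$. Otherwise $|\ell(y_1)|\le CN$ at any $y_1\in E'$, and there are three cases.

- If $\theta>1/2$ and $E'=\{y_1\}$, take $\ell_0=\ell-\ell(y_1)$.
- If $\theta>1/2$ and $|E'|\ge2$, then $H^\alpha\subset C^1$ and Rolle's theorem give $|\ell'|\le CN$. Take $\ell_0=0$.
- If $\theta<1/2$, the second term of $\mathcal Af$ rescales to $|V'|d^{-\theta}$, where $d=\tilde d_E/L\le\frac14$ on $I_0$. Hence $\int_{I_0}|V'|\le CN$, and again $|\ell'|\le CN$. Take $\ell_0=0$.

Put $v_1=\chi(V-\ell_0)$ and $f_1=u_1+T^{-1}v_1$. Since $\chi(\tilde u+\tilde g)=0$, we have $\|f_1\|_{H^1}\le CN$. By (2.3), $P_{E'}f_1=u_1$. Proposition 4.1 now gives
$$\|u_1\|_p+\|T^{-1}v_1\|_p\le CN .$$
Together with Lemma 3.1(a), this bounds $\tilde u$ in $L_p(I_0)$.

It remains to bound $|V'|d^{-\theta}$ when $\theta<1/2$. If $E'\ne\emptyset$, then $d_{E'}\le2d$ and $v_1=V$ on $I_0$, so (3.2) applies. If $E'=\emptyset$, then $v_1'=k'*f_1$ is bounded by $CN$, so the oscillation of $V'$ on $I_0$ is at most $CN$. Also, $d\ge\frac18$ on $I_0$, and $d$ varies there by a factor of at most $2$. Thus $|V'|d^{-\theta}\le CN+C\langle\mathcal Af\rangle_I\le CN$ on $I_0$. ∎

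**Theorem 4.3.** *Let $0<\theta<1$ and $1\le p\le\infty$. Then*
$$\sup_E\|P_E\|_p<\infty\quad\Longleftrightarrow\quad p=2\ \text{ or }\ \Big|\frac1p-\frac12\Big|<\Big|\theta-\frac12\Big| .$$

*Proof.* Necessity is Lemma 3.2. For sufficiency, let $2<p<q$ with $q$ admissible. Put $F=(\mathcal Af)^2$, let $M$ be the uncentered maximal operator, and let $\Omega_\tau=\{MF>\tau\}$. For $\tau>\tau_0=C\|f\|_2^2$, the open set $\Omega_\tau$ has measure at most $\frac18$.

Let $I$ be a component of $\Omega_\tau$, and let $B>1>\epsilon>0$. An arc that meets $I$ without being contained in it contains an endpoint of $I$. The mean of $F$ over such an arc is at most $\tau$. Therefore
$$N_I(\mathcal Af)^2\le\tau,\qquad I\cap\Omega_{B\tau}\subset\{M(F1_I)>B\tau\}.$$

Suppose that $M(f^2)\le\epsilon\tau$ at some point of $I$. Write $f=f_1+f_2$ with $f_1=f1_{3I}$. Then $\|\mathcal Af_1\|_2^2\le C\epsilon\tau|I|$, and hence $N_I(\mathcal Af_2)^2+N_I(f_2)^2\le C\tau$. Lemma 4.2 gives $\int_I(\mathcal Af_2)^q\le C\tau^{q/2}|I|$. The weak type $(1,1)$ and $(q/2,q/2)$ bounds for $M$ then yield
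$$|I\cap\Omega_{B\tau}|\le C(\epsilon+B^{-q/2})|I| .$$

Summing over the components, we get
$$|\Omega_{B\tau}|\le C(\epsilon+B^{-q/2})|\Omega_\tau|+|\{M(f^2)>\epsilon\tau\}|,\qquad\tau>\tau_0 .$$
Choose $B$, and then $\epsilon$, so that $CB^{p/2}(\epsilon+B^{-q/2})\le\frac12$. Integrate against $\tau^{p/2-1}d\tau$ up to a finite level, absorb the first term on the right, and let the level tend to infinity. This gives $\|MF\|_{p/2}\le C\|f\|_p^2$. ∎

**Corollary 4.4.** *Let $\rho_T$ have a positive $C^\infty$ density $\varrho$, and let $P_E^\varrho$ be the $L_2(\rho_T)$ projector onto $S_E$. Then $\|P^\varrho_E\|_p\asymp\|P_E\|_p$ uniformly in $E$. In particular, Theorem 4.3 holds for $P_E^\varrho$.*

*Proof.* Let $p\ge2$ and $u=P_E^\varrho f$. Since $T\varrho T^{-1}u\in S_E$,
$$\varrho u=P_E(\varrho f)+(1-P_E)(\varrho-T\varrho T^{-1})u .$$
By (3.1) and $\|u\|_2\le C\|f\|_2$, we get $\|u\|_p\le C\|P_E\|_p\|f\|_p$. For the converse, exchange the two projectors and replace $\varrho$ by $1/\varrho$. Duality covers $p<2$. ∎

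Now let the source marginal be uniform and the target unknown, so that $P_Ef$ is the unweighted fit. For $1\le r\le\infty$ define the worst excess risk
$$\mathcal R_r(u)=\sup\Big\{\int(u-f)^2\beta:\ \beta\ge0,\ \int\beta=1,\ \|\beta\|_r\le2\Big\}.$$

**Corollary 4.5.** *The bound $\mathcal R_r(P_Ef)\le C\min_{u\in S_E}\mathcal R_r(u)$ holds with one constant for all $E$ and all bounded $f$ if and only if $r=\infty$ or $r\,|2\theta-1|>1$.*

*Proof.* Put $p=2r'$, so that $\frac12-\frac1p=\frac1{2r}$. Every $g\ge0$ with $\|g\|_r\le1$ is dominated by the allowed density $g+1-\int g$. Hence
$$\|u-f\|_p^2\le\mathcal R_r(u)\le2\|u-f\|_p^2 .$$
The stated bound is therefore equivalent to $\sup_E\|1-P_E\|_p<\infty$. ∎

## 5. The case of random landmarks

### 5.1 Main result

Let $R_E$ be the ratio of the largest gap to the smallest one.

**Proposition 5.1.** *If $q\ge2$ is admissible and $q\le p\le\infty$, then $\|P_E\|_p\le CR_E^{1/q-1/p}$.*

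*Proof.* Write $P=P_E$ and $h=h_E$, and let $a\in\{q,q'\}$. If $v|_E=0$, then $\|v\|_a\le h\|v'\|_a$. Since $v'$ has mean zero on each gap,
$$\|v'\|_a^a\le\int_{|y|\le h}\|v'(\cdot+y)-v'\|_a^a\,\frac{dy}{|y|}\le Ch^{\theta a}\|T^{-1}v\|_a^a .$$
Using $\|\Lambda^\theta v\|_a\le C\|v\|_a^{1-\theta}\|v'\|_a^\theta$, we obtain
$$\|v\|_a+\|\Lambda^\theta v\|_a\le Ch\|T^{-1}v\|_a.\tag{5.1}$$

Let $\psi=e^{\pm2\pi ix}$. By (2.3), $P\psi T^{-1}v=P[\psi,T^{-1}]v$. This commutator is $\psi$ times a Fourier multiplier of order $\theta$. The Marcinkiewicz multiplier theorem, (5.1) and Theorem 4.3 give $\|P\psi(1-P)\|_a\le Ch$. Combining this with the adjoint bound, we get $\|[P,\psi]\|_{q'}\le Ch$.

If $g$ is supported in an arc $J$ with center $x_0$ and $|J|\ge h$, it follows that
$$\big\|(|J|+|\psi-\psi(x_0)|)Pg\big\|_{q'}\le C|J|\,\|g\|_{q'} .$$
By Hölder's inequality, $\|Pg\|_1\le C|J|^{1/q}\|g\|_{q'}$. By duality, $\langle|Pf|^q\rangle_J^{1/q}\le C\|f\|_\infty$.

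Now let $|I|$ be one eighth of the smallest gap. The last bound gives $N_I(Pf)\le CR_E^{1/q}\|f\|_\infty$. In Lemma 3.1(a), $E'$ has at most one point, so $u_1$ is a multiple of a translate of $k$ and $\|u_1\|_\infty\le C\|u_1\|_2$. Hence $|Pf|\le CN_I(Pf)$ on $I$. This proves the case $p=\infty$, and the Riesz–Thorin theorem gives the rest. ∎

For the rest of this section, $E$ consists of $\nu$ independent points drawn from a fixed density that lies between two positive constants.

**Theorem 5.2.** *For every $1\le p\le\infty$, as $\nu\to\infty$,*
$$\frac{\log\|P_E\|_p}{\log\nu}\to\gamma_p\quad\text{in probability}.$$
*In particular, $\|P_E\|_\infty=\nu^{\min(\theta,1-\theta)+o(1)}$.*

*Proof.* The landmarks are a bi-Lipschitz image of uniform points. So consecutive gaps are comparable to $\xi_i/\sum_j\xi_j$, where the $\xi_i$ are independent standard exponential variables. With probability tending to one,
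$$\textstyle\sum_j\xi_j\asymp\nu,\qquad h_E\le C\nu^{-1}\log\nu,\qquad R_E\le C\nu\log^2\nu.\tag{5.2}$$
Theorem 4.3 and Proposition 5.1, with $1/q$ approaching $\frac12-\delta$, give the upper bound.

Let $r_\nu\to\infty$ with $r_\nu=o(\nu)$. Each of $\lfloor\nu/3\rfloor$ disjoint consecutive triples satisfies
$$\xi_{i-1}\geq1,\qquad \xi_{i+1}\ge1,\qquad1/r_\nu\le\xi_i\le2/r_\nu$$
with probability at least $c/r_\nu$, independently. So, with probability tending to one, Lemma 3.3 applies after a translation, with $D\asymp1/\nu$ and $r\asymp r_\nu$. Taking $r_\nu=\nu/\log\nu$ gives the lower bound when $\gamma_p>0$. When $\gamma_p=0$, use $\|P_E\|_p\ge1$. ∎

### 5.2 Refinement for positive regularization

**Theorem 5.3.** *Let $\lambda=\lambda_\nu>0$.*

*(a) If $\gamma_p>0$ and $\lambda\nu^\alpha\to0$, then $\|P_{E,\lambda}\|_p\to\infty$ in probability.*

*(b) If $\lambda\ge C(\nu^{-1}\log\nu)^\alpha$, then with probability tending to one, $\|P_{E,\lambda}\|_p\le7$ for all $p$.*

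*Proof.* For (a), repeat the preceding argument with $r_\nu=\min\{\nu/\log\nu,(\lambda\nu^\alpha)^{-1/2}\}$. Part (b) follows from (5.2) and Lemma 3.4. ∎

**Remark 1.** The effective dimension here is $\mathcal N(\lambda)\asymp\lambda^{-1/\alpha}$. Thus instability appears as soon as $\nu=o(\mathcal N(\lambda))$. It disappears when $\nu\ge C\mathcal N(\lambda)\log(1/\lambda)$, which is the subsampling rule in the theorems of [1].

## 6. Illustration

Take $\theta=1/2$ and $f(x)=\operatorname{sign}x$ on $(-\frac12,\frac12)$. Without subsampling, the Tikhonov approximation is $(1+\lambda\Lambda^\alpha)^{-1}f$. This is the convolution of $f$ with a probability density, so it never overshoots.

Now take $E=\{\pm\varepsilon\}$ and put $\phi=(k(\cdot-\varepsilon)-k(\cdot+\varepsilon))/\varepsilon$. By symmetry, $P_Ef=(f,\phi)\phi/\|\phi\|_2^2$. As $\varepsilon\to0$, we have $(f,\phi)\to4(k(0)-k(\frac12))>0$. So (2.1) gives
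$$\|P_Ef\|_\infty\asymp\frac{\varepsilon^{-1/2}}{\log(1/\varepsilon)} .$$
Subsampling alone therefore produces an unbounded overshoot at the jump. The table compares several orders.

| $\theta$ | Stable for all $E$ | $\Vert P_E\Vert_\infty$ for random $E$ |
|---|---|---|
| $1/4$ | $4/3<p<4$ | $\nu^{1/4+o(1)}$ |
| $1/2$ | $p=2$ | $\nu^{1/2+o(1)}$ |
| $2/3$ | $3/2<p<3$ | $\nu^{1/3+o(1)}$ |
| $1$ (linear splines [4], [6]) | $1\le p\le\infty$ | $O(1)$ |

## 7. Conclusions

We have found the exact range of $L_p$ stability of the Nyström projector for periodic kernels of order $0<\theta<1$, and its growth exponent under random subsampling. The knot-independent $L_\infty$ bound for polynomial splines fails at every such order. The range of stability shrinks to $p=2$ exactly at $\theta=1/2$.

These results concern the large-sample limit of the estimator. For kernel (1.1) on the interval we proved necessity only, which settles the case $\theta=1/2$ used in [1]. We leave open the other orders on the interval, the orders $\theta>1$, and whether Theorem 4.3 holds uniformly in $\lambda$.

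## Appendix A. Proof of Auxiliary Statements

**Proof of Lemma 3.1.** Let $g^\circ$ be the $1$-periodic function equal to $\tilde g$ on $(-\frac12,\frac12)$. The mean squares of $\tilde g$ and $g^\circ$ over $(-y,y)$, $y\ge\frac12$, are at most $2N_I(g)^2$. For $0<b<2$, the operator $\Lambda^b$ acts on periodic functions as the fractional Laplacian of the line. Off the diagonal, its kernel is a multiple of $|y-z|^{-1-b}$. Hence
$$\|\Lambda^b(\tilde g-g^\circ)\|_{C^1[-1/4,1/4]}\le CN_I(g).\tag{A.1}$$

(a) Since $T^{-1}u$ is a measure on $E$, the distribution $\mu_1=\chi(\Lambda^\alpha\tilde u+L^\alpha\int u)$ is a measure on $E'$. By (A.1), $\|\mu_1-\chi T^{-1}u^\circ\|_2\le CN_I(u)$. Put $u_1=T\mu_1$ and apply (3.1).

(b) We have $(V-Tg^\circ)''=-\Lambda^{2-\alpha}(\tilde g-g^\circ)$. By (A.1), on $[-\frac14,\frac14]$ we can write $V=\ell+Tg^\circ+V_2$, with $\ell$ affine and $\|V_2\|_{C^3}\le CN_I(g)$. Both bounds follow, the second by (3.1). ∎

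**Proof of Lemma 3.2.** Put $g_\varepsilon(x)=(\varepsilon+|x-\frac12|)^{\theta-1}$. For either kernel, the function
$$\phi=\varepsilon^{-1}\big(K(\cdot,\tfrac12+\varepsilon)-K(\cdot,\tfrac12-\varepsilon)\big)$$
satisfies $|\phi|\le Cg_\varepsilon$ everywhere, and $|\phi|\ge cg_\varepsilon-C$ where $|x-\frac12|\ge\varepsilon$.

The projector $P_1$ onto $K(\cdot,\frac12-\varepsilon)$ is uniformly bounded from $L_1$ to $L_\infty$. So $e=\phi-P_1\phi$ obeys the same two bounds, and $\|e\|_q\asymp\|g_\varepsilon\|_q$ for every $q$. Since $P_E-P_1$ is the projector onto $e$,
$$\|P_E-P_1\|_p\asymp\|g_\varepsilon\|_p\|g_\varepsilon\|_{p'}\|g_\varepsilon\|_2^{-2}.$$
Let $p>2$ and $1/p\le\frac12-\delta$. The right-hand side has order

- $\|g_\varepsilon\|_p$ if $\theta>1/2$;
- $\varepsilon^{1/p-1/2}/\log(1/\varepsilon)$ if $\theta=1/2$;
- $\varepsilon^{1/p-\theta}\|g_\varepsilon\|_{p'}$ if $\theta<1/2$.

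Each of these tends to infinity. At the endpoints this is because $\|g_\varepsilon\|_{1/(1-\theta)}\to\infty$. ∎

**Proof of Lemma 3.3.** We may assume $p>2$, so that $\gamma_p=\min(\theta,1-\theta)-1/p$ and $\theta p'<1$. Let $\mu$ have masses $\pm1/\varepsilon$ at $\pm\varepsilon$, and put $u=T\mu$. By (2.1), $\|u\|_p\ge c\varepsilon^{\theta-1/p'}$. We construct a much smaller $f$ with $P_{E,\lambda}f=u$.

For $b\in\{\alpha,2\alpha\}$, let $q_b=c_b\chi(x)|x|^{b-1}$, with an extra factor $\log|x|$ if $b=3$. For a suitable real $c_b$, the Fourier transform of $q_b$ on the line satisfies
$$\big|\hat q_b(\xi)-|\xi|^{-b}\big|\le C|\xi|^{-b}(1+|\xi|)^{-4}.$$
Define
$$q(x)=D^{2\alpha-1}q_{2\alpha}(x/D)+\lambda D^{\alpha-1}q_\alpha(x/D),\qquad v=q*\mu-Bx\chi(x/D),$$
where $B=(q(0)-q(2\varepsilon))/\varepsilon^2$. The odd function $v$ vanishes at $\pm\varepsilon$ and outside $(-D,D)$. By (2.2), the function $f=T^{-1}\big((T+\lambda)u-v\big)$ satisfies $P_{E,\lambda}f=u$.

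Now $f$ is odd, and its Fourier coefficient at $\xi=2\pi j\ne0$ is bounded by
$$C\big(|\xi|^{-\theta}+\lambda|\xi|+|B|D^2|\xi|^\alpha\big)(1+D|\xi|)^{-4}.$$
Moreover, $|B|\le CD^{2\theta-1}\big(r^{(1-2\theta)_+}\log r+\lambda D^{-\alpha}r^{2-\theta}\big)$. The Hausdorff–Young inequality gives
$$\|f\|_p\le CD^{\theta-1/p'}r^{(1-2\theta)_+}\big(\log r+\lambda D^{-\alpha}r^2\big).$$
Dividing $\|u\|_p$ by this bound proves the lemma. ∎

**Proof of Lemma 3.4.** Let $\Pi$ be the $\mathcal H_K$-orthogonal projector onto $S_E$, and put $\Gamma=(1-\Pi)T$. Then $0\le\Gamma\le1$ on $L_2$. For bounded $g$, the function $v=\Gamma g\in H^{\alpha/2}$ vanishes on $E$ and solves $\Lambda^\alpha v=g-\int v$ off $E$. By the potential formula for a killed process [18, §4.4],
$$v(x)=\mathbb E_x\int_0^\tau\big(g-\textstyle\int v\big)(X_t)\,dt ,$$
where $X_t$ is the symmetric $\alpha$-stable process modulo $1$ and $\tau$ is its hitting time of $E$.

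Since $\alpha>1$, this process hits points. By scaling, $\mathbb P_x(\tau\le h_E^\alpha)\ge c$ for every $x$. The Markov property gives $\mathbb E_x\tau\le Ch_E^\alpha$. Hence $\|\Gamma\|_\infty\le\lambda/6$ under our hypothesis.

By (2.2), $g=f-P_{E,\lambda}f$ solves $(\lambda+T)g=\lambda f+\Gamma g$. The operator
$$\lambda(\lambda+T)^{-1}=1-(1+\lambda\Lambda^\alpha)^{-1}+\tfrac{\lambda}{1+\lambda}\textstyle\int$$
has norm at most $3$ on $L_\infty$. So $\|g\|_\infty\le6\|f\|_\infty$. Duality and interpolation give the other $p$. ∎

## Appendix B. Proof of Proposition 4.1

Here $\theta\ne1/2$ and $\frac12-\delta<\frac1p<\frac12$.

**Step 1: reduction.** Let $P^0$ be the projector onto $\{T\mu\in S_E:\mu(\mathbb T)=0\}$. It suffices to prove
$$\|P^0f\|_p\le C\|f\|_{H^b},\qquad b=\max(\theta,\tfrac12).\tag{B.1}$$
Indeed, $P_E-P^0$ is the projector onto $e=(1-P^0)K(\cdot,x_1)$, where $x_1\in E$. We have $\|e\|_2\ge\int e=1$. Since $k\in H^b$, (B.1) gives $\|e\|_p\le C$.

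We may assume that $|E|\ge2$ and that $f$ is a trigonometric polynomial. Write $P^0f=T\mu$, and let $\sigma$ be the step function with mean zero and $\sigma'=-\mu$. The function $T(f-P^0f)$ is constant on $E$. Its derivative $w$ therefore has mean zero on every gap, and
$$\Lambda^{2\theta}w=\varphi-\sigma,\qquad\varphi=\Lambda^{\theta-1}f'.\tag{B.2}$$

**Step 2: equations at the landmarks.** In this step, $w$ is any solution of $\Lambda^{2\theta}w=\varphi-\sigma$ with $\varphi$ smooth and $\sigma$ constant on gaps. Its means on the gaps may be arbitrary. Such a $w$ is continuous and lies in $H^{2\theta}$. For $t>0$ put
$$G_t=t^2(t^2+\Lambda^2)^{-1}w,\qquad c_\eta(t)=\frac{\eta^2}{t^2+\eta^2},\qquad dm(t)=\frac{2\sin\pi\theta}{\pi}\,t^{2\theta-1}dt .$$
Then $\int_0^\infty c_\eta\,dm=\eta^{2\theta}$, and hence $\Lambda^{2\theta}w=\int_0^\infty(w-G_t)\,dm$ in $L_2$.

Identify a gap $I$ with $(-h,h)$, and let $A$ be $-d^2/dx^2$ on $I$ with Dirichlet conditions. Its even and odd eigenfunctions have frequencies in
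$$\mathcal E^+=\{(n-\tfrac12)\pi/h:n\ge1\},\qquad\mathcal E^-=\{n\pi/h:n\ge1\}.$$
Let $\eta_1=\pi/(2h)$. Choose the orthonormal eigenfunctions $e_\eta$ with $e_\eta'(h)<0$, and write $g_\eta=\frac12\eta\sqrt h\,(g,e_\eta)$. Then $(g,\bar g)_{L_2(I)}=\frac4h\sum\eta^{-2}g_\eta\bar g_\eta$ for any two real functions $g,\bar g$. Put
$$C_t^+=\frac{\cosh tx}{\cosh th},\quad C_t^-=\frac{\sinh tx}{\sinh th},\quad d^+=\frac{\tanh th}{t},\quad d^-=\frac{\coth th}{t}.$$
Integration by parts gives $(C_t^\pm)_\eta=c_\eta(t)$ on $\mathcal E^\pm$, and $1_\eta=1$ on $\mathcal E^+$.

Let $\omega_\eta=\frac2h\eta^{-2-2\theta}$ and $Z=\sum_{\mathcal E^+}\omega_\eta$. For a sequence $y$, put $\bar y=Z^{-1}\sum_{\mathcal E^+}\omega_\eta y_\eta$. Let $y^*=y-\bar y$ on $\mathcal E^+$ and $y^*=y$ on $\mathcal E^-$.

The boundary values and fluxes of $G_t$ are
$$a^\pm(t)=\frac{G_t(h)\pm G_t(-h)}2,\qquad F^\pm(t)=\frac{G_t'(h)\mp G_t'(-h)}{2t^2}.$$
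The equation $t^2G_t-G_t''=t^2w$ gives $(w-G_t)_\eta=c_\eta(t)(w_\eta-a^\pm(t))$ on $\mathcal E^\pm$. Integrate against $dm$, and eliminate $\sigma|_I$ using $h\langle w\rangle_I=\sum_{\mathcal E^+}\omega_\eta\eta^{2\theta}w_\eta$. The result is
$$\eta^{2\theta}w_\eta=y_\eta^*+\frac{h\langle w\rangle_I}{Z}\,1_{\eta\in\mathcal E^+},\qquad y_\eta=\varphi_\eta+\int c_\eta a^\pm\,dm .\tag{B.3}$$
Green's formula gives $F^\pm=d^\pm a^\pm-\frac12(w,C_t^\pm)$. Substituting (B.3),
$$F^\pm=d^\pm a^\pm-\int J^\pm(t,\tau)a^\pm(\tau)\,dm(\tau)-\sum_{\mathcal E^\pm}\omega_\eta c_\eta(t)\varphi^*_\eta-h\langle w\rangle_I\,\bar c(t).\tag{B.4}$$
The last term is present only for the sign $+$, and the symmetric kernels are
$$J^\pm(t,\tau)=\sum_{\mathcal E^\pm}\omega_\eta c_\eta^*(t)c_\eta(\tau).$$

We compare these with $J^0=\sum_{\mathcal E^+}\omega_\eta c_\eta(t)c_\eta(\tau)$. The key property is
$$0\le J^\pm\le J^0,\qquad\int J^0(t,\tau)\,dm(\tau)=d^+(t)\le d^-(t).\tag{B.5}$$
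Indeed, the integral equals $\frac12(1,C_t^+)=d^+$. Clearly $J^-\ge0$. The kernel $J^+/Z$ is a covariance of two increasing functions of $\eta$, so it is nonnegative by Chebyshev's inequality. Finally,
$$J^0-J^+=Z\bar c(t)\bar c(\tau),\qquad J^0-J^-=\tfrac12\big(A^{-\theta}(C_t^++C_t^-),\,C_\tau^+-C_\tau^-\big).\tag{B.6}$$
Both are nonnegative, because $C^+\pm C^-\ge0$ and $A^{-\theta}$ preserves positivity.

**Step 3: the case $\theta>1/2$.** We claim that for any function $z$,
$$\Lambda^{2\theta}z\text{ constant on gaps},\quad\max_I|\langle z\rangle_I|\le1\quad\Longrightarrow\quad\|z\|_2\le C.\tag{B.7}$$

We first sharpen (B.5). With $\zeta(t)=h/(1+t^2h^2)$,
$$\int\max(J^+,J^-)\,dm(\tau)\le d^+-c\zeta,\qquad h\bar c(t)\le C\zeta.\tag{B.8}$$
By scaling, take $h=1$. The second bound holds because $\sum\eta^{-2\theta}<\infty$. For $1\le\tau\le2$ we have $C_\tau^+-C_\tau^-\ge ce_{\eta_1}$. Also $\bar c\ge c_{\eta_1}$. So for such $\tau$, both expressions in (B.6) are at least $c\cdot c_{\eta_1}(t)$. This proves the first bound.

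Apply Step 2 to $z$, with $\varphi=0$. The family $G_t$ extends continuously to $t\in[0,\infty]$ by $G_0=\int z$ and $G_\infty=z$. Let $M$ be the maximum of $|G_t(x)|$ over $x\in E$ and $t\in[0,\infty]$. After a change of sign, $M=G_{t_0}(x_0)$. If $t_0=0$, then $M\le1$.

Otherwise put $\Delta(t)=M-G_t(x_0)\ge0$. Orient each of the two gaps adjacent to $x_0$ so that $x_0$ is the endpoint $h$. On each of them,
$$a^++a^-=M-\Delta,\qquad a^-\ge-\Delta/2,\qquad|a^+|+|a^-|\le M .$$
By (B.4) and (B.8),
$$t^{-2}G_t'(h)=F^++F^-\ge(cM-C)\zeta-d^-\Delta .$$
The two outward derivatives at $x_0$ sum to zero. Indexing the two gaps by $1$ and $2$, we get
$$(cM-C)(\zeta_1+\zeta_2)\le(d_1^-+d_2^-)\Delta(t).\tag{B.9}$$

If $t_0<\infty$, set $t=t_0$ to obtain $M\le C$. Suppose $t_0=\infty$. Step functions lie in $H^s$ for all $s<\frac12$, and $2\theta>1$, so $z\in C^1$. The symmetric formula $G_t(x)=\frac t2\int_{\mathbb R}e^{-t|y|}z(x+y)\,dy$ then gives $\Delta(t)=o(1/t)$. The right-hand side of (B.9) is therefore $o(t^{-2})$, while $t^2\zeta_i$ has a positive limit. Again $M\le C$.

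Now (B.3) gives $|z_\eta|\le C$, because $|y_\eta|\le M\eta^{2\theta}$ and $Z\asymp h^{1+2\theta}$. Hence $\|z\|_{L_2(I)}^2\le C|I|$, which proves (B.7).

The functions $z$ with $\Lambda^{2\theta}z$ constant on gaps form a space of dimension $|E|$. By (B.7), the map from $z$ to its means on the gaps is injective, hence bijective. Choose $z$ with $\langle z\rangle_I=\operatorname{sign}\sigma|_I$, where $\sigma$ and $w$ are those of Step 1. Since $w$ has mean zero on every gap,
$$\|\sigma\|_1=(\sigma,z)=(\varphi,z)-(w,\Lambda^{2\theta}z)=(\varphi,z)\le C\|f\|_{H^\theta}.$$
Finally, $P^0f=-k'*\sigma$, and $k'\in L_p$ because $1/p>1-\theta$. This proves (B.1) for $\theta>1/2$.

**Step 4: a weighted inequality.** Put $\tilde c_\eta=c_\eta-c_{\eta_1}$ on $\mathcal E^+$ and $\tilde c_\eta=c_\eta$ on $\mathcal E^-$. Then $0\le\tilde c_\eta\le c_\eta$ and $c_\eta^*\le\tilde c_\eta$. We claim that for $0<s<\frac12$,
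$$\sum_{\mathcal E^\pm}\omega_\eta\eta^{2\theta+2s}\tilde c_\eta(t)\le\frac{t^{2s}d^\pm(t)}{\cos\pi s}.\tag{B.10}$$
By scaling, take $h=1$. Put $g(\eta)=\eta^{2s}/(t^2+\eta^2)$, so that $\frac2\pi\int_0^\infty g=t^{2s-1}/\cos\pi s$.

For the sign $-$, we need $2\sum_{\mathcal E^-}g\le\coth t\cdot\frac2\pi\int_0^\infty g$. The function $\eta^{2s}$ is a positive mixture of the functions $\eta^2/(\eta^2+\tau^2)$. For each of these, the inequality reads
$$\frac{t\coth t-\tau\coth\tau}{t^2-\tau^2}\le\frac{\coth t}{t+\tau},$$
which holds because $\coth$ is decreasing.

For the sign $+$, the left-hand side of (B.10) equals
$$\frac{t^2}{t^2+\eta_1^2}\cdot2\sum_{\mathcal E^+}\Big(1-\frac{\eta_1^2}{\eta^2}\Big)g(\eta).$$
The first factor is at most $\tanh t$, since $\coth t\le1+t^{-2}$. For $0\le x\le1$, two applications of the arithmetic–geometric mean inequality give
$$\frac{g(\eta(1+x))+g(\eta(1-x))}2\ge g(\eta)\frac{1-x^2}{1+x^2}\ge g(\eta)(1-2x^2).$$
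Average over $0\le x\le\eta_1/\eta$. This shows that the mean of $g$ over $[\eta-\eta_1,\eta+\eta_1]$ is at least $(1-\eta_1^2/\eta^2)g(\eta)$. These intervals have length $\pi$ and tile $[0,\infty)$, so (B.10) follows.

**Step 5: the case $\theta<1/2$.** Put $s=\frac12-\frac1p\in(0,\frac12-\theta)$ and $\kappa=\sin\pi\theta/\sin\pi(\theta+s)$. Then $\int c_\eta t^{2s}dm=\kappa\eta^{2\theta+2s}$, and (B.10) gives
$$\int J^\pm(t,\tau)\tau^{2s}dm(\tau)\le\kappa_1t^{2s}d^\pm(t),\qquad\kappa_1=\frac{\kappa}{\cos\pi s}=\frac{2\sin\pi\theta}{\sin\pi\theta+\sin\pi(\theta+2s)}.\tag{B.11}$$
Here $\kappa_1<1$, precisely because $0<s<\frac12-\theta$.

Apply Step 2 to the function $w$ of Step 1, and put
$$Q^2=\sum_{I,\pm}\int d^\pm(a^\pm)^2t^{2s}\,dm,\qquad[y]^2=\sum_{I,\eta}\omega_\eta\eta^{2s}y_\eta^2 .$$
The number $Q$ is finite: $a^\pm$ is bounded, $\theta+s<\frac12$, and $a^\pm=O(t^2)$ as $t\to0$ because $\int w=0$. Also $[y^*]\le C[y]$, by Cauchy–Schwarz and the bounds $\sum_{\mathcal E^+}\omega_\eta\eta^{\pm2s}\le Ch^{\mp2s}Z$.

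Since $G_t\in C^1(\mathbb T)$, the boundary values of $G_tG_t'$ cancel when summed over the gaps. That is,
$$\sum_{I,\pm}F^\pm a^\pm=0 .$$
Insert (B.4) and integrate against $t^{2s}dm$. By Cauchy–Schwarz, (B.5) and (B.11), the terms containing $J^\pm$ total at most $\sqrt{\kappa_1}\,Q^2$. The terms containing $\varphi^*$ total at most $\sqrt\kappa\,[\varphi^*]Q$, because
$$\Big(\int c_\eta a^\pm t^{2s}dm\Big)^2\le\kappa\eta^{2\theta+2s}\int c_\eta(a^\pm)^2t^{2s}dm,\qquad\sum_{\mathcal E^\pm}\omega_\eta\eta^{2\theta}c_\eta\le d^\pm .$$
Hence $Q\le C[\varphi^*]$.

In (B.3), replacing $c_\eta$ by $\tilde c_\eta$ does not change $y^*$. Moreover,
$$\Big(\int\tilde c_\eta a^\pm dm\Big)^2\le\eta^{2\theta}\int\tilde c_\eta(a^\pm)^2dm .$$
So (B.10) gives $[y^*]\le[\varphi^*]+CQ\le C[\varphi^*]$. As quadratic forms, $\Lambda^2\le\bigoplus_IA$. By the Löwner–Heinz inequality,
$$\|\Lambda^{\theta+s}w\|_2^2\le\sum_I\|A^{(\theta+s)/2}w\|^2_{L_2(I)}=2[y^*]^2\le C[\varphi^*]^2 .$$

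It remains to bound $[\varphi^*]$. Subtracting a constant from $\varphi$ on a gap does not change $\varphi^*$. We have $A\ge1$ and $s-\theta<\delta<\frac12$, and the domain of $A^{\delta/2}$ is $H^\delta(I)$ [17, Ch. 1, §11]. The Poincaré inequality and scaling therefore give
$$[\varphi^*]^2\le C\sum_I\|A^{\delta/2}(\varphi-\langle\varphi\rangle_I)\|^2_{L_2(I)}\le C\sum_I\iint_{I\times I}\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^{1+2\delta}}\,dx\,dy\le C\|f\|_{H^{1/2}}^2 .$$

Thus $\|\Lambda^s(f-P^0f)\|_2=\|\Lambda^{\theta+s}w\|_2\le C\|f\|_{H^{1/2}}$. Since $\int P^0f=0$, the embedding $H^s\subset L_p$ proves (B.1) for $\theta<1/2$. ∎
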